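# What unlabeled data can do in a many-group fairness audit: minimax rates for the between-group variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of prediction models increasingly compare performance across many intersectional groups, most of which contain few labeled records. We determine how much unlabeled data can help. The target is the variance of a performance metric across $K$ groups, with each group weighted by its share of the metric's denominator. We assume that labels are sampled at random and that the overall denominator is bounded away from zero. For the seven metrics studied by Gao and Gronsbell (2025), we find the minimax error up to constant factors, for every number of groups, labels and unlabeled records. Without unlabeled data, consistent estimation requires $n\gg K/\log K$ labels for all seven. With abundant unlabeled data, the metrics separate. For predictive values, accuracy and the Brier score, $n\gg\sqrt K$ is necessary and sufficient. For the true positive rate, false positive rate and F1 score, the condition is $n\ge K^{1-o(1)}$. Explicit estimators attain the rates. Choosing follow-up labels within groups removes the dependence of the label budget on $K$ when the unlabeled pool is large enough.

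## 1 Introduction

A clinical prediction model can perform equally well for men and women and still fail for particular combinations of sex, race, age and hospital. Crossing such attributes quickly produces thousands of groups. Outcomes that need expert review are available for only a few members of each, whereas group membership and model output are recorded for everyone.

Gao and Gronsbell (2025) showed how to use these unlabeled records when comparing two groups. Their semi-supervised (SS) method covers seven performance metrics, and under a correct imputation model it lowers the variance of each by a constant factor. They leave the multi-group problem open, noting that standard supervised estimators of multi-group summaries are biased (Lum et al., 2022).

We solve this problem, in the minimax sense, for the weighted between-group variance. Suppose there are $K$ groups, $n$ randomly labeled records and $m$ records in total, and that the metric's overall denominator is bounded below. Up to constants and truncation at one, the best worst-case error is

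$$
r_{\rm free}=\frac1{\sqrt n}+\frac{\sqrt K}{n}+\frac{K}{m\log(2+n\sqrt K/m)} \tag{1}
$$

for the four metrics whose denominator can be computed without the outcome. For the other three it is

$$
r_{\rm dep}=\frac1{\sqrt n}+\frac{K}{m\log K}+\left\{\frac{\log\big(1+\sqrt{K\log K/n}\big)}{\log K}\right\}^2. \tag{2}
$$

Unlabeled data therefore change the rate of estimation, by an amount that depends on the fairness criterion. With one label per group on average, the supervised error is of order $1/\log K$. Abundant unlabeled data reduce it to $K^{-1/2}$ for predictive parity, but only to $(\log\log K/\log K)^2$ for equal opportunity.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 constructs the estimators, Section 5 states the results, and Section 6 discusses their scope. Proofs are in Sections S1–S4.

## 2 Related literature

### 2.1 Semi-supervised inference

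For smooth targets of fixed dimension, unlabeled data affect the asymptotic variance and leave the root-$n$ rate unchanged. Xu et al. (2025) give a general efficiency theory. Gao and Gronsbell (2025) and Zou et al. (2026) treat classifier evaluation. Ji et al. (2020) use unlabeled data for fairness assessment through a calibration model. We make no modeling assumptions and let the number of groups grow.

### 2.2 Multi-group auditing

Lum et al. (2022) propose the between-group variance as a summary and correct its bias using standard errors estimated within each group. Cherian and Candès (2024) give simultaneous asymptotic bounds over collections of groups.

Monteiro Paes et al. (2023) show that order $\sqrt K$ observations suffice to distinguish exact fairness from a fixed violation of a conditional value-at-risk criterion, with group weights specified by the auditor. They also show that sampling pairs within groups removes the dependence on $K$. We estimate the size of the disparity, and the weights are unknown. Proposition 2 adapts their pairing idea.

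### 2.3 Functionals on large alphabets

Our tools are polynomial approximation and moment matching, following Lepski et al. (1999), Valiant and Valiant (2011), Jiao et al. (2015), Wu and Yang (2016) and Han et al. (2016). Laguerre polynomials appear in the related work of Orlitsky et al. (2016). The fact that $L$ labels per group reveal only $L$ moments of the group rates is central to Tian et al. (2017) and Hernández (2026).

The closest work is Zeng et al. (2024), on treatment effects with $K$ covariate categories. They prove a lower bound of order $K/(n\log n)$ for the average effect. When the covariate distribution is known, they attain $n^{-1/2}+\sqrt K/n$ for a variance-weighted effect, and they indicate that this knowledge may not help for the average effect.

The two endpoints of (1) thus have familiar forms. To our knowledge, the exact dependence on $m$ in (1), the SS rate (2), and the estimator attaining (2) are new.

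## 3 Preliminaries

### 3.1 Problem set-up

A record consists of an outcome $Y\in\{0,1\}$, a prediction $S\in[0,1]$, auxiliary covariates $\mathbf W$ and a group $A\in\{1,\dots,K\}$, where $K\ge2$. The classification is $D=I(S\ge c_0)$ for a fixed $c_0\in(0,1)$.

We observe $n\ge1$ complete records and $N\ge0$ records without $Y$. All are independent and come from one law $P$. Put $m=n+N$ and $\ell=\log K$.

### 3.2 Parameter of interest

Each metric in Table 1 has the form $\mathcal M_a=\mathbb E(U\mid A=a)/\mathbb E(V\mid A=a)$ with $0\le U\le V\le1$.

**Table 1. The seven metrics.**

| Metric | $U$ | $V$ | Denominator |
|---|---|---|---|
| Positive predictive value (PPV) | $DY$ | $D$ | label-free |
| Negative predictive value (NPV) | $(1-D)(1-Y)$ | $1-D$ | label-free |
| Accuracy (ACC) | $I(D=Y)$ | $1$ | label-free |
| Brier score (BS) | $(S-Y)^2$ | $1$ | label-free |
| True positive rate (TPR) | $DY$ | $Y$ | label-dependent |
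| False positive rate (FPR) | $D(1-Y)$ | $1-Y$ | label-dependent |
| F1 score | $DY$ | $(D+Y)/2$ | label-dependent |

Write
$$p_a=P(A=a),\qquad u_a=\mathbb E\{UI(A=a)\},\qquad v_a=\mathbb E\{VI(A=a)\},$$
and let $u=\sum_a u_a$ and $v=\sum_a v_a$. The overall metric is $u/v$. Our target is

$$
\Gamma=\sum_a\frac{v_a}{v}\Big(\mathcal M_a-\frac uv\Big)^2=\frac{\tau}{v}-\frac{u^2}{v^2},\qquad \tau=\sum_a\frac{u_a^2}{v_a}, \tag{3}
$$

where groups with $v_a=0$ contribute zero. For the TPR, $\Gamma$ is the variance of the group sensitivity faced by a randomly chosen patient with the disease. It vanishes exactly under equal opportunity. Lum et al. (2022) weight groups equally. We use the weights in (3) so that groups can be arbitrarily small.

Fix $\kappa\in(0,1/4]$. The minimax error is

$$
\mathcal R(n,N,K)=\inf_{\widehat\Gamma}\ \sup_{P:\ \mathbb E V\ge\kappa}\ \mathbb E_P|\widehat\Gamma-\Gamma|,
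$$

where estimators may be randomized and may use all observed variables. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$.

## 4 Methods

### 4.1 Reduction to counts

We estimate $u$ and $v$ by labeled averages, truncate the estimate of $v$ below at $\kappa$, and clip the estimate $\widehat\tau$ to $[0,1]$. Substituting in (3) gives error $O(n^{-1/2}+\mathbb E|\widehat\tau-\tau|)$. It remains to construct $\widehat\tau$.

Replace $(U,V)$ by $(I(\zeta<U),I(\zeta<V))$, with an independent uniform $\zeta$ for each record. This makes both variables binary and preserves $u_a$ and $v_a$.

Next form three labeled batches with independent $\mathrm{Poi}(n/8)$ sizes. Form a fourth batch of size $\mathrm{Poi}(m/8)$ from the remaining records, ignoring any labels. The data run out with probability $O(e^{-cn})$, in which case we return zero.

In the rest of this section and in Section S2, $n$ and $m$ stand for $n/8$ and $m/8$. This changes (1) and (2) only by constant factors, and we may assume that the new $n$ is at least one.

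In the first batch, let $I_a$ and $J_a$ count the members of group $a$ with $U=1$ and $V=1$, respectively. Writing $(x)_k$ for the falling factorial, define

$$
G_{a,k}=\frac{I_a(I_a-1)(J_a-2)_{k-1}}{n^{k+1}},\qquad k\ge1.
$$

Since $J_a\sim\mathrm{Poi}(nv_a)$ and $I_a\mid J_a\sim\mathrm{Bin}(J_a,u_a/v_a)$, we have $\mathbb EG_{a,k}=u_a^2v_a^{k-1}$. Counts from different groups or batches are independent.

### 4.2 Label-free denominators

Here the labels are needed only for $u_a^2$, and the fourth batch can estimate $1/v_a$. For an integer $d\ge2$, put

$$
b_d(z)=(-2)^z\binom d{z+2}\Big/\binom d2,\qquad \psi_d(z)=\frac{1-b_d(z+1)}{z+1}.
$$

Let $Z_a\sim\mathrm{Poi}(mv_a)$ count the members of group $a$ with $V=1$ in the fourth batch. The estimator is

$$
\widehat\tau=\sum_aG_{a,1}\,m\,\psi_d(Z_a),\qquad d=2+\Big\lfloor\tfrac14\log(2+n\sqrt K/m)\Big\rfloor. \tag{4}
$$

Increasing $d$ reduces the bias from rarely seen groups and increases the variance.

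A *supervised version* of (4) is available for all seven metrics. It replaces $m$ by $n$ and takes $Z_a$ from the second batch.

### 4.3 Label-dependent denominators

Unlabeled records no longer estimate $v_a$. They do estimate its upper bound $p_a$, which tells us the interval on which $1/v_a$ must be approximated. For small groups $p_a$ is itself poorly determined, so we compose two approximations.

Let $t=K\ell/n$. If $t\le1$, use the supervised version of (4). Otherwise, thin the fourth batch so that $m$ is replaced by $\min(m,K\ell)$. For a small absolute constant $c_1$, set

$$
L=\Big\lfloor\frac{c_1\ell}{\log(2+t)}\Big\rfloor.
$$

If $L=0$ or $n<\sqrt K$, then (2) is bounded away from zero and we return zero. In the remaining case, put $d=16\lceil c_1\ell/L\rceil$.

Split the fourth batch at random into $L$ parts. Their group counts $Z_{a,i}\sim\mathrm{Poi}(mp_a/L)$ are independent. Set
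$$H_{a,i}=\frac{m}{2L}\psi_d(Z_{a,i}).$$
With $T_j$ the Chebyshev polynomial of degree $j$, define coefficients $q_k$ by

$$
q(x)=\frac{1-T_{L+1}(1-2x)}{2(L+1)^2x}=1-\sum_{k=1}^Lq_kx^k.
$$

Call a group *small* if it has at most $\sqrt n$ members in the third batch. A small group contributes

$$
\widehat\tau_a=\sum_{k=1}^Lq_k\,G_{a,k}\prod_{i=1}^kH_{a,i}. \tag{5}
$$

Every other group contributes its term in the supervised version of (4), with $d=2$. The estimator $\widehat\tau$ is the sum of these contributions.

## 5 Theoretical results

**Theorem 1 (Label-free denominators).** *In the setting of Section 3, for PPV, NPV, ACC and BS, and for all $n\ge1$, $N\ge0$ and $K\ge2$,*
$$\mathcal R(n,N,K)\asymp\min(1,r_{\rm free}).$$
*The estimator of Section 4.2 attains this rate.*

**Theorem 2 (Label-dependent denominators).** *In the setting of Section 3, for TPR, FPR and F1, and for all $n\ge1$, $N\ge0$ and $K\ge2$,*
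$$\mathcal R(n,N,K)\asymp\min(1,r_{\rm dep}).$$
*The estimator of Section 4.3 attains this rate.*

The following corollary compares supervised estimation with estimation from abundant unlabeled data.

**Corollary 1 (Label requirements).** *As $n,K\to\infty$, the conditions in Table 2 are necessary and sufficient, and its last column gives the order of $\mathcal R$.*

**Table 2. What $n$ random labels can achieve.**

| Data and metrics | $\mathcal R\to0$ | $\mathcal R=O(n^{-1/2})$ | Error at $n=K$ |
|---|---|---|---|
| $N=0$; all seven | $n\gg K/\log K$ | $K=O(\sqrt n\log n)$ | $1/\log K$ |
| $N\ge nK$; PPV, NPV, ACC, BS | $n\gg\sqrt K$ | $K=O(n)$ | $K^{-1/2}$ |
| $N\ge nK$; TPR, FPR, F1 | $n\ge K^{1-o(1)}$ | $K=O(\sqrt n\log n)$ | $(\log\log K/\log K)^2$ |

The theorems also say how many unlabeled records are worth collecting. For label-free denominators and $n=K$, the error $K^{-1/2}$ is attainable exactly when $m\gtrsim K^{3/2}$. For label-dependent denominators, records beyond $m=K\log K$ never improve the order of the error. Once $n\ge K\log K$, unlabeled data do not improve it at all.

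The lower bound in Theorem 2 uses groups in which the outcome is rare. Gao and Gronsbell (2025) assume that prevalence is bounded away from zero and one in each group. The need for $K^{1-o(1)}$ labels persists under that assumption.

**Proposition 1 (Balanced groups).** *Fix $\gamma\in(0,1)$ and one of TPR, FPR and F1. Restrict attention to laws with $p_a=1/K$, $P(D=1\mid A)=1/2$ and $1/4\le P(Y=1\mid D,A)\le3/4$. There is $c_\gamma>0$ such that the minimax error is at least $c_\gamma$ for all large $K$, all $n\le K^{1-\gamma}$ and all $N$.*

A different labeling design avoids this barrier. Use the binary $U,V$ of Section 4.1. For each of the $n$ original labeled records with $U=1$, label unused records from the same group until one has $V=1$ or the group is exhausted. Let $\widehat\tau$ be the number of these searches that end at a record with $U=1$, divided by $n$.

**Proposition 2 (Follow-up labeling).** *Suppose $N\ge4n$ and $\mathbb EV\ge\kappa$. For each of the seven metrics, this design uses at most $n$ additional labels in expectation, and*
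$$\mathbb E|\widehat\Gamma-\Gamma|\lesssim n^{-1/2}+K/N.$$

## 6 Discussion

The seven metrics share one SS theory when there are two groups, but they fall into two classes when there are many. If the denominator is label-free, a large unlabeled sample makes $\tau$ a quadratic function of the remaining unknowns, and pairs of labels from the same group suffice. Otherwise $\tau$ remains a ratio of unknowns, and higher accuracy requires groups with more and more labels. Random labeling rarely produces such groups. An auditor interested in equal opportunity across many groups therefore has good reason to use the unlabeled pool to choose labels.

These results have several limits. First, they are worst-case statements: informative predictions or a correct model linking the groups can give smaller errors for particular populations. Second, we have not optimized constants or studied the estimators numerically, and (5) is mainly a proof of attainability. Third, Proposition 1 establishes the consistency barrier for balanced groups but not the exact rate. That rate, and the rates for summaries such as the mean absolute deviation, are not determined here.

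# Supplementary material

## S1 Approximation lemmas

For $Z\sim\mathrm{Poi}(\lambda)$ we use the elementary bounds

$$
\mathbb E\frac1{(Z+1)\cdots(Z+j)}\le\lambda^{-j},\qquad P(Z\le x)\le2^xe^{-\lambda/2},\qquad \mathbb E(Z)_j^2\le\{\lambda(\lambda+j)\}^j. \tag{S1}
$$

The last follows from $\mathbb E(Z)_j^2=\sum_i\binom ji^2i!\,\lambda^{2j-i}$. We also use the Poisson Poincaré inequality, $\operatorname{Var}f(Z)\le\lambda\,\mathbb E\{f(Z+1)-f(Z)\}^2$.

**Lemma S1 (Estimating a reciprocal).** *Let $Z\sim\mathrm{Poi}(\lambda)$ and $E_d(\lambda)=1-\lambda\,\mathbb E\psi_d(Z)$. For $d\ge2$ and $\lambda\ge0$:*

1. *$|E_d(\lambda)|\le1$ and $\lambda|E_d(\lambda)|\le2/d$.*
2. *If $16$ divides $d$, then $1-E_d(\lambda)\ge\min(1,d\lambda)/256$.*
3. *$\mathbb E\psi_d(Z)^2\lesssim9^d/(1+\lambda)^2$.*

*Proof.* Let $\mathsf L_k^{(\beta)}$ denote the Laguerre polynomials, with $\mathsf L_k=\mathsf L_k^{(0)}$. Since $\lambda\mathbb Ef(Z)=\mathbb E\{Zf(Z-1)\}$ and $b_d(0)=1$,

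$$
E_d(\lambda)=\mathbb Eb_d(Z)=e^{-\lambda}\mathsf L^{(2)}_{d-2}(2\lambda)\Big/\binom d2.
$$

The standard Laguerre recurrences give

$$
\mathsf L^{(2)}_{d-2}(x)=\sum_{k=0}^{d-2}(d-1-k)\mathsf L_k(x),\qquad x\mathsf L^{(2)}_{d-2}(x)=\sum_{k=0}^{d-2}\{\mathsf L_k(x)-\mathsf L_{d-1}(x)\}.
$$

Part 1 follows from these identities and the bound $|\mathsf L_k(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, (7.21.3)).

For part 2, the case $\lambda\ge4/d$ follows from part 1, so let $\lambda<4/d$. The first identity expresses $E_d(\lambda)$ as a convex combination of the numbers $e^{-\lambda}\mathsf L_k(2\lambda)\le1$. Consider the indices $d/16\le k\le d/8$. There are at least $d/16$ of them, and each has weight at least $1/d$. For these indices $2k\lambda\le1$, so the series for $\mathsf L_k(2\lambda)$ alternates with decreasing terms. Hence

$$
0\le\mathsf L_k(2\lambda)\le1-2k\lambda+k^2\lambda^2\le1-d\lambda/16.
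$$

It follows that $1-E_d(\lambda)\ge d\lambda/256$.

Part 3 follows from $|b_d|\le3^d$ and $\mathbb E(Z+1)^{-2}\le\min(1,2/\lambda^2)$. ∎

The next lemma is a standard moment-matching construction; compare Wu and Yang (2016).

**Lemma S2 (Matching moments).** *Let $L\ge1$ be an integer and $\alpha=1/(16L^2)$. There are probability measures $\sigma_0,\sigma_1$ on $[\alpha,1]$ whose first $L$ moments agree and for which $\int(\alpha/\xi)\,d(\sigma_1-\sigma_0)\ge1/4$.*

*Proof.* Suppose a polynomial $f$ of degree at most $L$ is within $1/8$ of $\alpha/\xi$ on $[\alpha,1]$. Then $f(\alpha)-f(2\alpha)\ge1/4$. Markov's inequality for polynomials bounds the same difference by $\alpha\cdot2L^2(9/8)/(1-\alpha)\le0.15$, a contradiction.

By the Hahn–Banach theorem, some signed measure of norm one annihilates these polynomials and integrates $\alpha/\xi$ to at least $1/8$. Take twice its positive and negative parts. ∎

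## S2 Upper bounds

We omit the subscript $a$ in calculations for a single group.

### S2.1 Upper bound in Theorem 1

Put $\lambda=mv$. By Lemma S1, the absolute bias of one term of (4) is
$$(u^2/v)|E_d(\lambda)|\le v|E_d(\lambda)|\le\frac2{md}.$$

For the variance, write $\psi_d=\psi_2+(\psi_d-\psi_2)$, where $\psi_2(z)=1/(z+1)$. By (S1) and the Poincaré inequality, $\mathbb E\psi_2(Z)^2\le2/\lambda^2$ and $\operatorname{Var}\psi_2(Z)\le6/\lambda^3$. Also $\operatorname{Var}G_1=4u^3/n+2u^2/n^2$. Independence gives

$$
\operatorname{Var}\{G_1m\psi_2(Z)\}\le\frac{8v}n+\frac4{n^2}+\frac{6v}m.
$$

The function $\psi_d-\psi_2$ is bounded by $3^d$ and vanishes for $z>d$. Using $n\le m$ and (S1),

$$
\mathbb E\big[G_1m\{\psi_d(Z)-\psi_2(Z)\}\big]^2\le\frac{\lambda^4+4\lambda^3+2\lambda^2}{n^2}\,9^d\,2^de^{-\lambda/2}\lesssim\frac{18^d}{n^2}.
$$

The sum over any fixed set of $k$ groups therefore has mean absolute error

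$$
\lesssim\frac1{\sqrt n}+\frac{5^d\sqrt k}{n}+\frac{k}{md}. \tag{S2}
$$

Take $k=K$ and put $x=n\sqrt K/m$. The choice in (4) gives $d\asymp\log(2+x)$ and $5^d\lesssim(2+x)^{1/2}\lesssim1+x/\log(2+x)$. Thus (S2) is $O(r_{\rm free})$. ∎

With $m=n$, the same calculation shows that the supervised version has error $O\{n^{-1/2}+K/(n\ell)\}$ for every metric.

### S2.2 Upper bound in Theorem 2

Denote the last term of (2) by $\varphi$. With $t=K\ell/n$,

$$
\varphi\asymp\min(1,t)\,\frac{\log^2(2+t)}{\ell^2}. \tag{S3}
$$

If $t\le1$, then $\varphi\asymp K/(n\ell)$ and the supervised bound suffices. The cases in which the estimator returns zero are trivial.

We may therefore assume $t>1$, $L\ge1$ and $n\ge\sqrt K$. Then $\varphi\asymp L^{-2}\gtrsim\ell^{-2}$. Thinning increases $K/(m\ell)$ by at most $\ell^{-2}$ and ensures that $1\le m/n\le t$. The tuning parameters satisfy $16c_1\ell\le dL\le32c_1\ell$.

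*Bias of (5).* For a group with $p>0$, let
$$h=\mathbb EH_i=\frac{1-E_d(mp/L)}{2p}.$$
Parts 1 and 2 of Lemma S1 give

$$
0\le vh\le ph\le1,\qquad \frac1h\le512\Big(p+\frac L{dm}\Big).
$$

By independence, $\mathbb E\widehat\tau_a=(u^2/v)\{1-q(vh)\}$. Since $0\le xq(x)\le L^{-2}$ on $[0,1]$, the absolute bias is at most $1/(L^2h)$. The total bias over any set of groups is thus

$$
\lesssim\frac1{L^2}+\frac{K}{dLm}\lesssim\varphi+\frac K{m\ell}.
$$

*Variance of (5).* We have $0\le G_k\le(J)_{k+1}/n^{k+1}$. For $k\le L$, (S1) and Lemma S1 give

$$
\mathbb EG_k^2\le\{p(p+2L/n)\}^{k+1},\qquad \mathbb EH_i^2\lesssim\frac{9^d}{(p+L/m)^2}.
$$

Moreover,
$$\frac{p(p+2L/n)}{(p+L/m)^2}\le\frac{2m}n\le2t,\qquad \sum_k|q_k|\le T_{L+1}(3)\le6^{L+1}.$$
Minkowski's inequality now yields, for an absolute constant $C$,

$$
\mathbb E\widehat\tau_a^2\le p(p+2L/n)\,(C9^dt)^L.
$$

Each of $L$, $dL$ and $L\log t$ is $O(c_1\ell)$. Fix $c_1$ small enough that $(C9^dt)^L\le K^{1/8}$.

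Condition on the third batch. By (S1), a group with $p>4/\sqrt n$ is declared small with probability at most $e^{-\sqrt n}$. Hence $\mathbb E\sum_{a\ \rm small}p_a^2\lesssim n^{-1/2}$. The expected conditional variance of the sum over small groups is therefore

$$
\lesssim K^{1/8}(n^{-1/2}+\ell/n)\lesssim K^{-1/8}\lesssim\varphi^2.
$$

*The other groups.* Their expected number is at most $\sqrt n$. Applying (S2) conditionally, with $d=2$ and $m=n$, bounds their total error by $O(n^{-1/2})$. Adding the three contributions proves the bound. ∎

## S3 Lower bounds

Here $n$ and $m$ have their original meanings. In all constructions $S=D$ and $\mathbf W$ is constant. We identify a group with a finite measure $Q$ on the four values of $(D,Y)$, and write $u(Q)=\int U\,dQ$ and $v(Q)=\int V\,dQ$.

For each metric there are point masses $Q^+$ and $Q^-$ with $(u,v)=(1,1)$ and $(u,v)=(0,1)$, respectively. Their locations are listed below. All have mass one, except that $Q^-$ has mass two for F1.

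| | PPV, ACC | NPV | BS | TPR, F1 | FPR |
|---|---|---|---|---|---|
| $(D,Y)$ for $Q^+$ | $(1,1)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(1,0)$ |
| $(D,Y)$ for $Q^-$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,1)$ | $(0,0)$ |

For label-free denominators, $Q^+$ and $Q^-$ have the same $D$-marginal.

### S3.1 The terms $n^{-1/2}$ and $\sqrt K/n$

Take two groups of mass $1/2$, the first being $Q^+/2$.

- For a label-free denominator, let the second be $\{sQ^++(1-s)Q^-\}/2$. Then $\Gamma=(1-s)^2/4$.
- For a label-dependent denominator, let the second have $D=0$ and conditional mean of $V$ equal to $s$. Then $\Gamma=s/(1+s)^2$.

In both cases the unlabeled law does not depend on $s$. The values $s=1/4$ and $s=1/4+1/(8\sqrt n)$ give samples with bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal R\gtrsim n^{-1/2}$.

For the second term, consider a label-free denominator and use the paired construction of Paninski (2008). Take $k=\lfloor K/2\rfloor$ pairs of equally large groups, each a mixture of $Q^+$ and $Q^-$. Under the null, every rate is $1/2$ and $\Gamma=0$. Under the alternative, pair $i$ has rates $(1\pm\epsilon s_i)/2$ for independent uniform signs $s_i$, and $\Gamma=\epsilon^2/4$. The unlabeled laws agree. With $s'$ an independent copy of $s$,

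$$
1+\chi^2=\mathbb E\Big(1+\frac{\epsilon^2}k\sum_is_is_i'\Big)^n\le\exp\Big(\frac{n^2\epsilon^4}{2k}\Big).
$$

Taking $\epsilon^2=\min(1,\sqrt k/n)/2$ gives $\mathcal R\gtrsim\min(1,\sqrt K/n)$.

If $n$ or $K$ is bounded, the bound $n^{-1/2}$ already matches both theorems. From now on, both exceed suitable absolute constants.

### S3.2 Reduction to one group

The *Poisson counts* of a group $Q$ consist of independent labeled counts with intensity $2nQ$ and unlabeled counts with intensity $2m$ times the $D$-marginal of $Q$.

**Lemma S3.** *There is an absolute constant $C_0$ with the following property. Let $\pi_0,\pi_1$ be laws of a random group whose mass is at most $b$ and has expectation at most $1/K$. Suppose that:*

1. *$\mathbb Eu(Q)$ and $\mathbb Ev(Q)$ are the same under both laws;*
2. *$\mathbb E_1(u^2/v)-\mathbb E_0(u^2/v)\ge\delta\ge C_0b/\sqrt K$;*
3. *the two marginal laws of the Poisson counts are within $1/(10K)$ in total variation.*

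*Then $\mathcal R\gtrsim K\delta$.*

*Proof.* Draw $K-1$ groups independently from $\pi_i$, and let the last group be $Q^+$. Normalize their total to obtain $P$. Note that $K\delta\le1$.

Consider the four unnormalized totals: mass, $u$, $v$ and $\tau$. By Chebyshev's inequality, with probability at least $0.99$ each is within $20b\sqrt K\le20K\delta/C_0$ of its mean. For large $C_0$, the total mass on this event is at most $3$. Since $v\ge1$, the normalized law satisfies $\mathbb EV\ge1/3$.

Expression (3) is unchanged by normalization and is Lipschitz on $\{0\le\tau\le u\le v,\ v\ge1\}$. Let $\Gamma_i$ be its value at the mean totals under $\pi_i$. Conditions 1 and 2 give $\Gamma_1-\Gamma_0\ge(K-1)\delta/2\ge K\delta/4$. For large $C_0$, we also have $|\Gamma-\Gamma_i|\le K\delta/16$ on the event above.

The total mass is at least one. With probability at least $0.99$, the Poisson counts therefore supply $n$ labeled and $N$ unlabeled records. Taken in random order, these are independent draws from $P$.

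Apply an estimator with worst-case error $r$, and choose the hypothesis whose $\Gamma_i$ is nearer to the estimate. Each error probability is at most $0.02+16r/(K\delta)$. By condition 3 and subadditivity of total variation, their sum is at least $0.9$. Hence $r\gtrsim K\delta$. ∎

### S3.3 The terms involving $m$

Let $\rho=n/m$ for a label-free denominator and $\rho=1$ otherwise. Put
$$L=\lceil\log_2(10+10K\rho^2)\rceil,$$
and take $\alpha,\sigma_0,\sigma_1$ from Lemma S2. Define

$$
\omega=\min\Big(\frac L{192m},\frac1{2\alpha K}\Big),\qquad \nu_i(d\xi)=\frac{\alpha^2}{2\xi^2}\,\sigma_i(d\xi).
$$

Each $\nu_i$ has mass at most $1/2$. Under $\pi_i$, generate a group as follows:

- With probability $\nu_i(d\xi)$, take $\omega\xi Q^+$ or $\omega\xi Q^-$ with equal chances.
- With probability $\nu_{1-i}(d\xi)$, take $\omega\xi(Q^++Q^-)/2$.
- Otherwise take the zero measure.

The mass is at most $2\omega$, and its expectation is at most $2\alpha\omega\le1/K$. Condition 1 of Lemma S3 holds by symmetry.

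Given $\xi$, the mean of $u^2/v$ is $\omega\xi/2$ in the first case and $\omega\xi/4$ in the second. The difference between the two priors is therefore

$$
\frac\omega4\int\xi\,d(\nu_1-\nu_0)\ge\frac{\alpha\omega}{32}=:\delta.
$$

Since $L\lesssim\log K$, condition 2 holds for large $K$.

To check condition 3, work with signed measures on count vectors, with convolution as the product and $\|\cdot\|$ the $\ell^1$ norm. A Poisson vector with intensities $(w_j)$ has law
$$\exp\Big\{\sum_jw_j(\mathbf e_j-\mathbf 1)\Big\},$$
where $\mathbf e_j$ is the point mass at the $j$th unit vector and $\mathbf 1$ is the point mass at zero.

The exponent is linear in the intensities. The counts of $\omega\xi Q^\pm$ thus have laws $\exp\{\xi(F\pm B)\}$ for some signed measures $F$ and $B$, and the averaged group has law $\exp(\xi F)$. With $\Lambda=32m\omega\le L/6$,

$$
\|F\|+\|B\|\le\Lambda,\qquad\|B\|\le\rho\Lambda.
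$$

For label-free denominators, the second bound holds because the unlabeled intensities cancel in $B$.

The difference between the two count laws is

$$
\int\Big[\tfrac12e^{\xi(F+B)}+\tfrac12e^{\xi(F-B)}-e^{\xi F}\Big]\,d(\nu_1-\nu_0).
$$

Every term in the expansion of the bracket contains at least two factors of $B$. Its coefficients of $\xi^0$ and $\xi^1$ therefore vanish, and its coefficient of $\xi^{k+2}$ has norm at most $\|B\|^2\Lambda^k/(2\,k!)$.

The integral $\int\xi^{k+2}d(\nu_1-\nu_0)$ vanishes for $k\le L$ and is otherwise at most $\alpha^2/2$ in absolute value. The norm of the difference is thus at most

$$
(\rho\Lambda\alpha)^2\sum_{k>L}\frac{\Lambda^k}{k!}\le\rho^22^{-L}\le\frac1{10K}.
$$

Lemma S3 gives
$$\mathcal R\gtrsim K\alpha\omega\asymp\min\{1,K/(mL)\}.$$
Since $L\asymp\log(2+\rho\sqrt K)$, this is the term involving $m$ in each of (1) and (2).

### S3.4 The last term in Theorem 2

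Let $t=K\ell/n$, and put

$$
\omega=\frac{\min(1,t)}{3K},\qquad L=\Big\lceil\frac{C_1\ell}{\log(2+t)}\Big\rceil
$$

for a large absolute constant $C_1$. Take $\alpha,\sigma_0,\sigma_1$ from Lemma S2.

Under $\pi_i$, draw $\xi\sim\sigma_i$. The group consists of $\alpha\omega Q^+$ together with mass $2\omega$ at $D=0$. On the latter part, let $V>0$ with probability $(\xi-\alpha)/2$ for TPR and FPR, and with probability $\xi-\alpha$ for F1. Then

$$
u=\alpha\omega,\qquad v=\omega\xi,\qquad u^2/v=\alpha\omega\cdot\alpha/\xi.
$$

The mass is at most $3\omega\le1/K$. Conditions 1 and 2 of Lemma S3 hold for large $K$ with $\delta=\alpha\omega/4$, because $L\lesssim\ell$.

The $D$-marginal does not depend on $\xi$, so the unlabeled counts carry no information. If the group has at most $L$ labeled members, the conditional probability of any label pattern is a polynomial in $\xi$ of degree at most $L$. It therefore has the same average under both priors.

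The number of labeled members is Poisson with mean at most $\mu=6n\omega=2\ell/\max(1,t)$. For large $C_1$ we have $e\mu/L\le(2+t)^{-1/2}$. The total variation distance is then at most

$$
P\{\mathrm{Poi}(\mu)>L\}\le(e\mu/L)^L\le K^{-C_1/2}\le\frac1{10K}.
$$

Lemma S3 gives $\mathcal R\gtrsim\min(1,t)/L^2$. Since $\log(2+t)\lesssim\ell$, this has the order of $\varphi$ by (S3).

Taking the largest of the bounds in Sections S3.1, S3.3 and S3.4 completes the proofs of Theorems 1 and 2. ∎

## S4 Proofs of the remaining results

**Proof of Corollary 1.** When $N=0$, both rates have order $n^{-1/2}+K/(n\ell)$, since $\sqrt K\lesssim K/\ell$ and $\varphi\le K/(n\ell)$. This gives the first row.

When $N\ge nK$, the terms involving $m$ are $O(1/n)$. The rates become $n^{-1/2}+\sqrt K/n$ and $n^{-1/2}+\varphi$. The second row is immediate.

For the third row, $\varphi\to0$ exactly when $\log(1+\sqrt t)=o(\ell)$, that is, when $n\ge K^{1-o(1)}$. If $t>1$, then $\varphi\gtrsim1$ for $n\le\sqrt K$ and $\varphi\gtrsim1/\log^2n$ otherwise. Root-$n$ error thus requires $t\le1$ eventually. It is then equivalent to $K/\ell=O(\sqrt n)$, or $K=O(\sqrt n\log n)$. The last column follows by substitution. ∎

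**Proof of Proposition 1.** Take $S=D$ and $\mathbf W$ constant. In group $a$, let $P(Y=1\mid D=1)=1/2$ and $P(Y=1\mid D=0)=\xi_a\in[1/4,3/4]$. For each of the three metrics, $Ku_a=1/4$ and $Kv_a$ is a positive, nonconstant affine function of $\xi_a$. Hence $Ku_a^2/v_a$ is not a polynomial in $\xi_a$.

Put $L=\lceil1/\gamma\rceil$. The duality argument of Lemma S2 gives two laws for $\xi_a$ whose first $L$ moments agree and whose means of $Ku_a^2/v_a$ differ. Draw the $\xi_a$ independently from either law. By the law of large numbers, $\Gamma$ converges in probability to a different constant in each case.

The two data distributions agree on the event that no group has more than $L$ labels. This event fails with probability at most $K(n/K)^{L+1}\le K^{-\gamma}$. The two cases are therefore asymptotically indistinguishable, and the error is bounded below by a positive constant depending only on $\gamma$. ∎

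**Proof of Proposition 2.** Extend each group's unlabeled records to an infinite independent sequence. With this unlimited supply, a search in group $a$ uses $p_a/v_a$ labels on average. The expected total is $n\sum_au_ap_a/v_a\le n$, and the actual design uses no more.

With unlimited supply, each original record independently produces a success with probability $\sum_au_a(u_a/v_a)=\tau$. The success fraction has mean absolute error at most $1/(2\sqrt n)$.

Let $I_a\sim\mathrm{Bin}(n,u_a)$ be the number of searches in group $a$. Let $Z_a\sim\mathrm{Bin}(N,v_a)$ be the number of its unlabeled records with $V=1$. Exactly $(I_a-Z_a)_+$ searches fail for lack of records. With an independent $I_a'\sim\mathrm{Bin}(n-1,u_a)$ and $N\ge4n$,

$$
\mathbb E(I_a-Z_a)_+\le nu_aP(I_a'\ge Z_a)\le nv_a\,\mathbb E2^{I_a'-Z_a}\le nv_ae^{-Nv_a/4}\le\frac{2n}N.
$$

Summing over groups and dividing by $n$ gives $\mathbb E|\widehat\tau-\tau|\le1/(2\sqrt n)+2K/N$. Substitution in (3), as in Section 4.1, finishes the proof. ∎
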